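# The Random-Swap Chain on Coalescent Trees and Ferrers Boards: Mixing Times and a Complete Cutoff Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ranked coalescent tree can be encoded as a permutation with one-sided restrictions, that is, a rook placement on a Ferrers board. The random-swap chain proposes a random transposition and accepts it when the restrictions allow. For every Ferrers board, we give a closed formula for the mixing time of this chain, with an explicit error term. We deduce that the chain has cutoff if and only if the product of its spectral gap and mixing time diverges. Cutoff had been established for the full symmetric group and for certain boards with two steps. For ranked trees with $n$ leaves, Simper and Palacios noted bounds of order $n$ and $n^3$. We show that the mixing time lies between $0.65n^2$ and $n^2$ for large $n$, without cutoff. We also decide when serially sampled trees have cutoff, and give a reweighted chain with cutoff at order $n\log n$.

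## 1 Introduction

A ranked tree records which lineages of a sample merge, and in what order. Under Kingman's coalescent [12], the ranked tree with $n$ labeled leaves is uniform on its state space $\mathcal T_n^L$. Erasing the leaf labels gives the Tajima distribution on the space $\mathcal T_n$ of ranked tree shapes. Bayesian methods explore these spaces with Markov chains, so one would like simple chains whose rates of convergence are known.

For unranked trees there is such a chain. Diaconis and Holmes [4] encoded trees as perfect matchings and found the sharp mixing time of random transpositions. Simper and Palacios [16] carried the encoding over to ranked trees, where the matchings are ordered and constrained. They bounded the mixing time of an *adjacent-swap* chain between orders $n^3$ and $n^4$. For the *random-swap* chain, which is the direct analogue of the Diaconis–Holmes chain, they noted bounds of order $n$ and $n^3$.

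The difficulty is that the constraints destroy the group symmetry. The same difficulty arises for any set of permutations with one-sided restrictions, and we solve the problem at that level of generality. The main observation is that the generator is a sum of commuting parts. The law of the chain at a fixed time can therefore be produced by one sweep through the positions.

The remainder of this section gives the encoding, the results and earlier work. Section 2 collects general estimates, and Section 3 constructs the sweep. Sections 4 and 5 prove the lower and upper bounds for arbitrary boards. Section 6 treats trees.

### 1.1 Matching representations

**Definition 1.** A *Ferrers board* is a sequence of integers $b_1\le\dots\le b_m=m$ with $b_i\ge i$. Its state space is
$$\Omega=\{x\in S_m:\ x(i)\le b_i\text{ for all }i\}.$$
We say that *slot* $i$ holds the *label* $x(i)$. The *height* of slot $i$ is $h_i=b_i-i+1$.

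The labels *available* at slot $i$ form the set
$$A_i(x)=\{1,\dots,b_i\}\setminus\{x(1),\dots,x(i-1)\},$$
which has $h_i$ elements. Under the uniform law $\pi$ on $\Omega$, the label $x(i)$ is uniform on $A_i$ given the earlier labels. We assume that $|\Omega|\ge2$.

Following [16], write a ranked tree as a list of pairs $\mathbf p_1,\dots,\mathbf p_{n-1}$, where $\mathbf p_k$ contains the two children of the $k$-th coalescence. The only constraint is that internal node $k$ lies in a pair of index greater than $k$. Give the leaves the labels $1,\dots,n$, give node $k\le n-2$ the label $n+k$, and put $\mathbf p_k$ in slots $2k-1$ and $2k$. This yields the board
$$b_{2k-1}=b_{2k}=n+k-1 .$$
Forgetting the order within pairs maps $\Omega$ onto $\mathcal T_n^L$, with fibers of equal size.

Leaves may also be sampled at different times. Suppose that $n_k$ of them are sampled before the $k$-th coalescence, with time running toward the root. Numbering leaves and nodes in order of appearance gives the board $b_{2k-1}=b_{2k}=n_k+k-1$. The height
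$$z_k:=h_{2k-1}=n_k-k+1$$
is the number of lineages just before the $k$-th coalescence.

### 1.2 Markov chains and main results

**Definition 2.** In the *random-swap chain* on $\Omega$, every two slots attempt to exchange their labels at rate one. The exchange is made if the result is in $\Omega$.

The chain is reversible for $\pi$. Write $P_t$ for its kernel, and put
$$D(t)=\max_x\|P_t(x,\cdot)-\pi\|_{TV},\qquad t_{mix}(\varepsilon)=\inf\{t:D(t)\le\varepsilon\}.$$
A sequence of chains has *cutoff* if $t_{mix}(\varepsilon)/t_{mix}(1-\varepsilon)\to1$ for all $\varepsilon\in(0,1)$.

Let $\ell_i\in\{0,\dots,i-1\}$ be the largest number such that the $\ell_i$ slots immediately before $i$ all have height greater than $h_i$. The *rate* of slot $i$ is
$$\rho_i=h_i+\ell_i .$$
List the rates of the slots with $h_i\ge2$ as $\rho_{(1)}\le\rho_{(2)}\le\cdots$, and define
$$\gamma=\rho_{(1)},\qquad t_*=\max_j\ \frac{\log j+\log\min(j,\rho_{(j)})}{2\rho_{(j)}} .$$
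Throughout, $C$ denotes a universal constant that may change from line to line.

**Theorem 1.** *For every Ferrers board the spectral gap is $\gamma$, and for all $s\ge1$,*
$$D(t_*+s/\gamma)\le C(\gamma t_*+s)e^{-s/2},\tag{1}$$
$$D(t_*-s/\gamma)\ge1-C(1+\gamma t_*)e^{-s}\qquad\text{if }s<\gamma t_* .\tag{2}$$
*In particular, uniformly over all boards,*
$$t_{mix}(\varepsilon)=t_*+O_\varepsilon\!\left(\gamma^{-1}\log(2+\gamma t_*)\right).$$
*A sequence of boards has cutoff if and only if $\gamma t_*\to\infty$.*

The value of the gap also follows from Hanlon's diagonalization [9]. Three examples illustrate the formula for $t_*$.

- With no restrictions, all rates equal $m$ and $t_*\sim(\log m)/m$. This is the Diaconis–Shahshahani time [5].
- For the restriction $x(i)\le i+k-1$ with $2\le k\le m/2$, there is cutoff at $\log(mk)/(2k)$ as $m\to\infty$, however $k$ varies.
- Every board has $t_*\le\frac14\log m+1$ and $\gamma t_*\le\log m$. So every board mixes by time $(\frac14+o(1))\log m$, which corresponds to $(\frac18+o(1))m^2\log m$ attempted swaps. The board $(2,2,4,4,\dots)$ attains this bound.

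On $\mathcal T_n^L$ and $\mathcal T_n$ we use the discrete-time chain proposed in [16]. It chooses two distinct pairs and one entry of each, uniformly, and exchanges the entries if this is allowed.

**Theorem 2.** *For $n\ge4$, the random-swap chain on $\mathcal T_n^L$ or $\mathcal T_n$ has relaxation time exactly $\frac23(n-1)(n-2)$. For large $n$,*
$$0.65\,n^2\le t_{mix}(1/4)\le n^2 .$$
*There is no cutoff.*

Serial sampling can produce cutoff, as happens for ladder-like genealogies with a bounded number of lineages.

**Theorem 3.** *Fix a sampling schedule with $n\ge3$ and $z_1,\dots,z_{n-2}\ge3$. Sort these numbers as $z_{(1)}\le z_{(2)}\le\cdots$, and put $\tau=\max_j(\log j)/(2z_{(j)})$. The continuous-time random-swap chain on labeled trees with this schedule satisfies*
$$t_{mix}(\varepsilon)=\tau+O_\varepsilon(\log(2+\tau)).$$
*It has cutoff if and only if $\tau\to\infty$.*

The order $n^2$ in Theorem 2 comes from the nodes near the root, which have few partners to swap with. Reweighting removes this obstacle.

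**Definition 3.** A step of the *lineage-swap chain* is as follows.

1. Choose a label $a$ uniformly among $K$ labels: all $K=2n-2$ labels on $\mathcal T_n^L$, or the $K=n-2$ internal labels on $\mathcal T_n$.
2. If $a$ is node $k$, choose uniformly one of the $n-k$ lineages present just after the $k$-th coalescence. If $a$ is a leaf, choose uniformly one of the leaves $1,\dots,a$.
3. Exchange the two chosen labels, which may coincide.

**Theorem 4.** *The lineage-swap chain has cutoff at $K\log n$ steps, with window $O(n)$.*

### 1.3 Related work

**Markov chains on trees.** Besides [4] and [16], there is work on Aldous's leaf-relocation chain on cladograms. Schweinsberg [15] bounded its relaxation time by $O(n^2)$, and Féray and Teyssier [8] recently showed that it mixes in order $n^2$ steps. These trees carry no ranking.

**Markov chains on restricted permutations.** Diaconis, Graham and Holmes [3] studied random transpositions with interval restrictions, motivated by tests for truncated data. Hanlon [9] found all the eigenvalues for Ferrers boards. His spectral gap gives a general mixing bound of $O(m^3\log m)$ attempted swaps. Dyer, Jerrum and Müller [7] proved polynomial mixing for the wider class of monotone restrictions.

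The closest result to Theorem 1 is Blumberg's [2], which addresses a conjecture of Diaconis and Hanlon. She used Hanlon's spectrum to prove chi-squared cutoff for a broad class of two-step boards, and total variation cutoff under a further condition. She also gave examples without total variation cutoff. We know of no earlier determination of even the order of the mixing time for general boards.

The criterion in Theorem 1 is equivalent to Peres's product condition $\gamma\,t_{mix}\to\infty$. That condition does not imply cutoff for general reversible chains [13], although it does for birth-and-death chains [6].

**Methods.** Without restrictions, our commuting operators are the Jucys–Murphy elements [11, 14], up to additive constants. The sweep is then a noisy Fisher–Yates shuffle, and the weights in Definition 3 are those of the one-sided transposition shuffle of Bate, Connor and Matheau-Raven [1]. Lemma 1(a) is a known chain rule for Hellinger distance, going back to Jayram [10]. Lemma 2 is a continuous-time form of the estimate in [5]. We include proofs of both.

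## 2 Preliminaries

For probability measures on a finite set, let
$$H^2(\mu,\nu)=\sum_x\left(\sqrt{\mu(x)}-\sqrt{\nu(x)}\right)^2,\qquad \chi^2(\mu,\nu)=\sum_x\frac{\mu(x)^2}{\nu(x)}-1 .$$
Both are convex in $\mu$, and neither increases when the same map is applied to both measures. We use the standard inequalities
$$\|\mu-\nu\|_{TV}^2\le H^2\le\min(2\|\mu-\nu\|_{TV},\chi^2),\qquad 4\|\mu-\nu\|_{TV}^2\le\chi^2 .$$

**Lemma 1.** *Let $(X_1,\dots,X_r)$ have law $\mu\ll\nu$ and be adapted to a filtration $(\mathcal F_i)$. Let $\mu_i$ be the law of $X_i$ given $\mathcal F_{i-1}$. Let $\nu_i$ be the law under $\nu$ of the $i$-th coordinate, given that the earlier ones equal $X_1,\dots,X_{i-1}$.*

*(a) $H^2(\mu,\nu)\le10\sum_i\mathbb E\,H^2(\mu_i,\nu_i)$.*

*(b) If $\chi^2(\mu_i,\nu_i)\le\eta_i$ for constants $\eta_i$, then $1+\chi^2(\mu,\nu)\le\prod_i(1+\eta_i)$.*

*Proof.* By convexity we may take the filtration generated by the $X_i$. Part (b) follows by summing $\mu^2/\nu$ over the coordinates from last to first.

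For (a), call the sum $\Sigma$ and put $Z_i=\prod_{j\le i}\sqrt{\nu_j(X_j)/\mu_j(X_j)}$. Then $Z_i^2$ is a supermartingale, $\mathbb EZ_r=1-\frac12H^2(\mu,\nu)$, and
$$\mathbb E[Z_i\mid\mathcal F_{i-1}]=Z_{i-1}\left(1-\tfrac12H^2(\mu_i,\nu_i)\right).$$
Let $\sigma$ be the first $i$ with $Z_i\ge2$. The last identity gives $\mathbb EZ_{\sigma\wedge r}\ge1-\Sigma$. Since $\mathbb EZ_{\sigma\wedge r}^2\le1$, it follows that $\mathbb E(Z_{\sigma\wedge r}-1)^2\le2\Sigma$. Now $z\le2(z-1)^2$ for $z\ge2$, so
$$\mathbb EZ_r\ge\mathbb EZ_{\sigma\wedge r}-\mathbb E[Z_\sigma;\sigma\le r]\ge1-5\Sigma.\qquad\square$$

**Lemma 2.** *Run unrestricted random transpositions on $R\ge2$ labels for time $t$, each at rate one, from any state. Put $u=Re^{-tR}$. The distance from uniform satisfies $\chi^2\le73u^2$ if $u\le1/12$. In all cases, $H^2\le288\min(u,u^2)$.*

*Proof.* The second claim follows from the first and $H^2\le2$. For the first we use two facts from [5]. Let $f_\lambda$ be the dimension of the irreducible representation indexed by $\lambda\vdash R$. Let $E_\lambda$ be $\binom R2$ minus the sum of the contents (column minus row) of the boxes of $\lambda$. Then
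$$\chi^2=\sum_{\lambda\ne(R)}f_\lambda^2e^{-2tE_\lambda},\qquad \sum_{\lambda_1=R-k}f_\lambda^2\le\binom Rk^2k!\le\left(\frac{eR^2}{k}\right)^k .$$

Suppose $\lambda_1=R-k$. The sum of contents is at most $\binom{R-k}2+\binom k2$, and also at most $R(\lambda_1-1)/2$. Hence $E_\lambda\ge kR(1-\alpha)$, where $\alpha=\min(k/R,1/2)$. For $u\le1$ this gives
$$e^{-2tE_\lambda}=(u/R)^{2E_\lambda/R}\le u^kR^{-2k(1-\alpha)} .$$
The terms with a given $k$ therefore total at most $(euR^{2\alpha}/k)^k$.

We have $R^{2\alpha}/k\le2.1$. This is clear for $k\ge R/2$. On $[1,R/2]$ the function is log-convex in $k$, with endpoint values $R^{2/R}\le e^{2/e}$ and $2$.

The term $k=1$ equals $(R-1)^2e^{-2tR}\le u^2$. Thus $\chi^2\le u^2+\sum_{k\ge2}(6u)^k\le73u^2$. $\square$

Our estimates involve the function
$$\psi_t(R)=\min\left(e^{-tR},Re^{-2tR}\right)\quad(R\ge2),\qquad\psi_t(1)=0 .$$
For $2\le R\le R'$ and $v\ge0$,
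$$\psi_t(R')\le\psi_t(R)\le e^{2t(R'-R)}\psi_t(R'),\qquad\psi_{t+v}(R)\le e^{-vR}\psi_t(R).\tag{3}$$
Only the first inequality needs comment. Where $Re^{-2tR}$ is the smaller term, we have $tR\ge\log2>\frac12$, so that term is decreasing in $R$.

Let $N(R)$ count the slots with $h_i\ge2$ and $\rho_i\le R$. By its definition, $t_*$ is the least $t\ge0$ for which $j\psi_t(\rho_{(j)})\le1$ for all $j$. With (3), this gives
$$\max_{R\ge\gamma}N(R)\psi_{t_*}(R)=1.\tag{4}$$

## 3 The random-swap chain on a Ferrers board

For $i<j$, let $S_{ij}$ exchange the labels in slots $i$ and $j$ if $x(j)\le b_i$, and do nothing otherwise. Let $M_i$ be the kernel that exchanges the label $x(i)$ with a uniform label of $A_i(x)$, possibly itself. The generator is
$$L=\sum_iL_i,\qquad L_i=\sum_{j>i}(S_{ij}-I)=h_i(M_i-I).$$

**Lemma 3.** *The kernels $M_1,\dots,M_m$ commute. Hence $P_t=e^{tL_1}\cdots e^{tL_m}$.*

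*Proof.* It suffices to show that $M_i$ commutes with $S_{jk}$ for $i<j<k$. The map $S_{jk}$ changes neither $x(i)$ nor $A_i(x)$, so it does not change the list of label exchanges available to $M_i$. Each such exchange involves only labels at most $b_i\le b_j$, so it does not affect whether $x(k)\le b_j$. Finally, a permutation of labels commutes with a permutation of slots. $\square$

**The sweep.** By Lemma 3, we can sample $X\sim P_t(x,\cdot)$ in $m$ stages. In stage $i$, each pair $(i,j)$ with $j>i$ has an independent rate-one Poisson clock, run for time $t$. We apply $S_{ij}$ whenever this clock rings. After stage $i$, slot $i$ never changes again.

Stage $i$ amounts to a Poisson number of steps of $M_i$, with mean $th_i$. One such step makes the label in slot $i$ uniform on $A_i$. So if slot $i$ holds $y_i$ when its stage begins, then, given all earlier stages,
$$X(i)\sim q_i\delta_{y_i}+(1-q_i)\,\mathrm{Unif}(A_i),\qquad q_i=e^{-th_i}.\tag{5}$$
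The distances of this law from $\mathrm{Unif}(A_i)$ satisfy
$$\chi^2=(h_i-1)q_i^2,\qquad H^2\le2\psi_t(h_i).\tag{6}$$

**The dual sweep.** Let $c_a=\min\{i:b_i\ge a\}$ be the first slot that can hold label $a$, and put $g_a=a-c_a+1$. Exchange the roles of slots and labels, and reverse both orders. This turns the chain into the random-swap chain on the board $\tilde b_{m+1-a}=m+1-c_a$, whose heights are the $g_a$.

We may therefore also sweep through the labels in the order $m,\dots,1$. The stage of label $a$ involves only the $g_a$ slots $i\ge c_a$ not held by larger labels. Label $a$ stays where it is with probability $e^{-tg_a}$, and otherwise takes a uniform one of these slots.

**Nesting of slots.** Call $I_i=\{i-\ell_i,\dots,i-1\}$ the *interior* of slot $i$.

**Lemma 4.** *(a) If $j\in I_i$, then $h_j\ge2$, $I_j\subset I_i$ and $\rho_j\le\rho_i$.*

*(b) The formula $x_0(i)=b_i-\ell_i$ defines a state $x_0\in\Omega$. The label $a=x_0(i)$ has $c_a=i-\ell_i$ and $g_a=h_i$.*

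*Proof.* (a) We have $h_j>h_i$, while the slot just before $I_i$, if there is one, has height at most $h_i$. So $I_j\subset I_i$. The inequality for rates follows from $\rho_i=b_i-(i-\ell_i)+1$.

(b) Put $j=i-\ell_i-1$, so that $a=h_i+j$. If $j\ge1$, then $b_j=h_j+j-1<a$. Also $b_{j+1}=h_{j+1}+j\ge a$. Thus $c_a=j+1$ and $g_a=h_i$.

It remains to check that $x_0$ is injective. If $x_0(i)=x_0(i')=a$ with $i<i'$, then $h_i=g_a=h_{i'}$. This forces $c_a=i'-\ell_{i'}>i$, which contradicts $c_a\le i$. $\square$

Fix $t>0$ and put $w=1/(4t)$. A slot is *shallow* if $\ell_i\le w$, and *deep* otherwise. Let $\mathcal S_t$ be the set of shallow slots with $h_i\ge2$.

A deep slot is *primary* if its interior contains no deep slot. The interior of a primary slot consists of more than $w$ elements of $\mathcal S_t$. Distinct primary slots $p<p'$ have disjoint interiors, since otherwise $p\in I_{p'}$.

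## 4 Lower bound

We use a weighted count of the shallow slots that hold their initial labels.

**Proposition 1.** *Let $\Psi=\sum_{i\in\mathcal S_t}\psi_t(h_i)$. Then $\|P_t(x_0,\cdot)-\pi\|_{TV}\ge1-C/\Psi$.*

*Proof.* For $i\in\mathcal S_t$ put $\kappa_i=\min(1,h_iq_i)$, and define
$$\xi_i(x)=\mathbf 1\{x(i)=x_0(i)\}-\frac{\mathbf 1\{x_0(i)\in A_i(x)\}}{h_i},\qquad W=\sum_{i\in\mathcal S_t}\kappa_i\xi_i .$$
We have $\kappa_iq_i=\psi_t(h_i)$, and both $\kappa_i^2/h_i$ and $\kappa_i^2q_i$ are at most $\psi_t(h_i)$. Under $\pi$ the $\xi_i$ are martingale differences with variances at most $1/h_i$. So $W$ has mean zero and variance at most $\Psi$.

Now run the sweep from $x_0$. Let $G_i$ indicate that no clock $(j,i)$ with $j\in I_i$ rings. The $G_i$ depend on disjoint sets of clocks, so they are independent. Also
$$\mathbb EG_i=e^{-t\ell_i}\ge e^{-1/4}>\tfrac34 .$$
By Lemma 4(b), no slot before $i-\ell_i$ can hold $x_0(i)$. Hence $G_i=1$ implies $y_i=x_0(i)$.

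By (5), the conditional mean of $\xi_i(X)$ given the earlier stages is
$$q_i\left(\mathbf 1\{y_i=x_0(i)\}-\frac{\mathbf 1\{x_0(i)\in A_i\}}{h_i}\right)\ge q_i\left(G_i-\tfrac12\right).$$
Its conditional variance is at most $q_i+1/h_i$. Therefore
$$W(X)\ge V+\sum_{i\in\mathcal S_t}\psi_t(h_i)\left(G_i-\tfrac12\right),$$
where $V$ is a sum of martingale differences with total variance at most $2\Psi$. The right side has mean at least $\Psi/4$ and variance at most $5\Psi$. Apply Chebyshev's inequality under both laws to the event $\{W\ge\Psi/8\}$. $\square$

*Proof of (2).* Let $t=t_*-s/\gamma$, and let $R$ attain the maximum in (4). By (3),
$$N(R)\psi_t(R)\ge e^{sR/\gamma}.$$
Let $N'$ count the slots of $\mathcal S_t$ with rate at most $R$. We first compare $N'$ with $N(R)$.

Suppose that $i$ is deep and $\rho_i\le R$. The first deep slot $p$ in $I_i\cup\{i\}$ is primary, and $\rho_p\le R$. There are at most $N'/w$ primary slots of rate at most $R$, because their interiors are disjoint and are counted by $N'$. For a given $p$, the slots $i$ with $p\in I_i\cup\{i\}$ have strictly decreasing heights, so there are at most $h_p\le R$ of them. Thus
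$$N(R)\le(1+4tR)N'.$$

Put $y=R/\gamma\ge1$. Since $\psi_t$ is decreasing and $s\ge1$,
$$\Psi\ge N'\psi_t(R)\ge\frac{e^{sy}}{1+4\gamma t_*y}\ge\frac{e^s}{1+4\gamma t_*}.$$
Proposition 1 now gives (2). $\square$

We also need a bound for large times. By Lemma 4(a), the minimum rate $\gamma$ is attained at a slot $i$ with $\ell_i=0$ and $h_i=\gamma$. Its label $x_0(i)$ cannot be placed in any earlier slot. Applying (5) to the event $\{X(i)=x_0(i)\}$ gives
$$D(t)\ge(1-1/\gamma)e^{-\gamma t}\ge\tfrac12e^{-\gamma t}.\tag{7}$$

## 5 Upper bound

Applying (6) to every slot would be wasteful. A deep slot may have small height, but it has already been disturbed during many earlier stages. We account for this by grouping the deep slots into blocks and analyzing each block with the dual sweep.

### 5.1 Blocks of slots

**Lemma 5.** *Let $i\le k$, and condition on the first $i-1$ stages of the sweep. The squared Hellinger distance between the law of $(X(i),\dots,X(k))$ and the corresponding conditional law under $\pi$ is at most*
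$$C\Big(h_i\psi_t(h_i)+\sum_{a:\ i<c_a\le k}\psi_t(g_a)\Big).$$

*Proof.* First take $i=1$ and $k=m$, and put $R=h_1=b_1$. Run the dual sweep. Reveal the final slots of the labels $m,\dots,R+1$ one at a time, and then reveal those of $1,\dots,R$ together.

By the dual form of (6), the conditional squared distance for a label $a>R$ is at most $2\psi_t(g_a)$. The labels $1,\dots,R$ are allowed in every slot. By Lemma 3, their stages together amount to unrestricted random transpositions of these labels for time $t$. By Lemma 2 they contribute at most $288R\psi_t(R)$. Lemma 1(a) gives the claim in this case.

For general $i$ and $k$, stages $i,\dots,k$ move only the labels in
$$A_i\cup\{b_i+1,\dots,b_k\}.$$
There are $m'=b_k-i+1$ of these. They occupy the slots $i,\dots,k$ and $h_k-1$ later slots. Renumber these labels and slots in increasing order. Stages $i,\dots,k$ then become the first $k-i+1$ stages of the sweep on the board
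$$b'_r=b_{i+r-1}-i+1\quad(r\le k-i+1),\qquad b'_r=m'\quad(r>k-i+1).$$

The two laws in the statement are marginals of the time-$t$ law and the uniform law on this board. Its first height is $h_i$. A label $a$ with $i<c_a\le k$ becomes $a-i+1$, with first slot $c_a-i+1$, so $g_a$ is unchanged. The first case now applies. $\square$

**Proposition 2.** *For every $t>0$,*
$$D(t)^2\le C\sum_{i\in\mathcal S_t}(1+th_i)\psi_t(h_i).$$

*Proof.* For each primary slot $p$, let $p^+$ be the last deep slot before the next primary slot. If there is no next primary slot, let $p^+$ be the last deep slot. Form the block
$$B_p=\{p-1,\dots,p^+\}.$$
The slot $p-1$ lies in $I_p$ and is shallow, so the blocks are disjoint. They cover all deep slots, because the first deep slot is primary.

Reveal $X$ from left to right, taking each block together and every other slot singly, and apply Lemma 1(a). By (6), the single slots contribute at most $C\sum_{i\in\mathcal S_t}\psi_t(h_i)$. It remains to sum the two terms of Lemma 5 over the blocks.

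*The labels entering a block.* Let $p\le c_a\le p^+$, and write $a=x_0(i)$. We claim that $i$ is shallow.

A deep slot that is not primary has the preceding deep slot in its interior. By Lemma 4(a), it follows that $p-1\in I_j$ for every deep $j\in\{p,\dots,p^+\}$.

Suppose that $i$ were deep, and note that $i\ge c_a\ge p$. If $i\le p^+$, then $p-1\in I_i$. If $i>p^+$, then $i-\ell_i=c_a\le p^+$ gives $p^+\in I_i$, and again $p-1\in I_i$. In both cases $c_a\le p-1$, a contradiction.

Since $g_a=h_i$ and each label enters at most one block, these terms total at most $C\sum_{i\in\mathcal S_t}\psi_t(h_i)$.

*The first slot of a block.* Heights drop by at most one from each slot to the next. So the first height of $B_p$ is $R=h_{p-1}=h_p+1$.

Let $j\in I_p$, and let $j'$ be the first slot at or after $j$ with height $R$. Then $j'\in I_p$, so $j'$ is shallow. Also $j\in I_{j'}\cup\{j'\}$, so $j'-j\le w$. It follows that
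$$R\le h_j\le R+w .$$
By (3), $\psi_t(R)\le e^{1/2}\psi_t(h_j)$. Averaging over the more than $w$ elements of $I_p$ gives
$$R\psi_t(R)\le4e^{1/2}\sum_{j\in I_p}t\,h_j\psi_t(h_j).$$
The sets $I_p$ are disjoint subsets of $\mathcal S_t$, so summing over $p$ finishes the proof. $\square$

### 5.2 Mixing time

*Proof of Theorem 1.* Let $t=t_*+s/\gamma$ and $\theta=\gamma t\ge1$. For $i\in\mathcal S_t$ we have $h_i\le\rho_i\le h_i+w$, so $\psi_t(h_i)\le e^{1/2}\psi_t(\rho_i)$.

Put $R_k=\gamma+k/t$. By (3) and (4), the slots with $R_k\le\rho_i<R_{k+1}$ contribute to the sum in Proposition 2 at most
$$C(1+tR_{k+1})N(R_{k+1})\psi_t(R_{k+1})\le C(2+\theta+k)e^{-sR_{k+1}/\gamma}\le C(2+\theta+k)e^{-s}e^{-k/\theta}.$$
Summing over $k\ge0$ gives $D(t)^2\le C\theta^2e^{-s}$, which is (1). Inequality (2) was proved in Section 4, and the estimate for $t_{mix}(\varepsilon)$ follows from the two.

For $t>1/4$, every $i\in\mathcal S_t$ has $\ell_i=0$ and hence $h_i\ge\gamma$. Proposition 2 then gives
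$$D(t)^2\le Cm^2(1+tm)e^{-2\gamma t}.$$
Together with (7), this shows that $-t^{-1}\log D(t)\to\gamma$. For a reversible chain this limit is the spectral gap.

If $\gamma t_*\to\infty$, the estimate for $t_{mix}(\varepsilon)$ gives cutoff at $t_*$. Otherwise $\gamma t_*$ is bounded along a subsequence, and so is $\gamma\,t_{mix}(1/2)$. But (7) gives $\gamma\,t_{mix}(\varepsilon)\ge\log(1/(2\varepsilon))$ for every $\varepsilon$, so there is no cutoff. $\square$

## 6 Ranked trees

The generator $L$ commutes with reversing the order within a pair. When all leaves are sampled together, it also commutes with relabeling the leaves. It therefore induces chains on trees, whose distances from stationarity are at most those on $\Omega$.

*Proof of Theorem 2.* There are $Q=2(n-1)(n-2)$ ways to choose two slots in different pairs. Swaps within a pair do not change the tree, so the transition matrix on trees is $I+L/Q$.

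In every state, each entry of $\mathbf p_k$ can be exchanged with exactly $n-k-1$ entries of later pairs. Thus $\sum_k2(n-k-1)=Q/2$ proposals are allowed, and the chain holds with probability at least $1/2$. Its eigenvalues $1-\lambda/Q$ therefore lie in $[0,e^{-\lambda/Q}]$. By spectral expansion, its $\chi^2$ distance after $r$ steps is at most that of the continuous-time chain at time $t=r/Q$.

Lift the initial tree to $\Omega$, putting the root pair in a uniformly random order, and run the dual sweep. The slot of node $n-2$ is then exactly uniform. Node $k$ has dual height $g_{n+k}=n-k$, and the stages of the leaves together are unrestricted random transpositions. Lemma 1(b), Lemma 2 and (6) give, for $ne^{-tn}\le1/12$,
$$1+\chi^2\le\left(1+73n^2e^{-2tn}\right)\prod_{h=3}^{n-1}\left(1+(h-1)e^{-2th}\right).\tag{8}$$
We have $\sum_{h\ge3}(h-1)e^{-h}<0.21<\log(5/4)$. So at $t=1/2$ and for large $n$, we get $\chi^2\le1/4$. This gives $t_{mix}(1/4)\le Q/2\le n^2$. Letting $t\to\infty$ in (8) shows that the gap of $L$ on trees is at least $3$.

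For the lower bound, follow node $n-3$, which lies in $\mathbf p_{n-2}$ or $\mathbf p_{n-1}$. Under $L$ it leaves $\mathbf p_{n-1}$ at rate $2$ and returns at rate $1$. Hence
$$f=\mathbf 1\{\text{node }n-3\text{ is in }\mathbf p_{n-1}\}-\tfrac13$$
satisfies $Lf=-3f$, on labeled and unlabeled trees alike. The relaxation time is therefore $Q/3$.

From a tree with $f=2/3$, the distance after $r$ steps is at least $\frac23(1-3/Q)^r$. Thus
$$t_{mix}(\varepsilon)\ge\left(\tfrac23\log\tfrac{2}{3\varepsilon}-o(1)\right)n^2 .$$
At $\varepsilon=1/4$ the constant exceeds $0.65$. It is unbounded as $\varepsilon\to0$, which rules out cutoff. $\square$

*Proof of Theorem 3.* The slots with $\ell_i=0$ are exactly the slots $2k-1$, of heights $z_k$. At most $e^{2\tau z}+1$ of them have height at most $z$, the extra one being the root. For $t\ge\tau+1$, Proposition 2 gives
$$D(t)^2\le C\sum_{z\ge2}(1+tz)ze^{-2(t-\tau)z}\le C(1+t)e^{-4(t-\tau)} .$$
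This is the required upper bound.

For the lower bound, let $Y_k$ indicate that the label $a=b_{2k-1}$ lies in $\mathbf p_k$. This is a function of the labeled tree. The label has $c_a=2k-1$ and $g_a=z_k$, and $x_0$ places it in slot $2k-1$.

In the dual sweep, the stages of larger labels do not involve $\mathbf p_k$. So when the stage of $a$ begins, $a$ is still in $\mathbf p_k$, and both slots of that pair are open to it. Under $P_t(x_0,\cdot)$ the $Y_k$ are therefore independent, with
$$\mathbb EY_k=\frac2{z_k}+\left(1-\frac2{z_k}\right)e^{-tz_k}.\tag{9}$$
Under $\pi$ they are independent with means $2/z_k$.

Choose $j$ and $z=z_{(j)}$ with $j=e^{2\tau z}$, and sum $Y_k$ over $j$ indices with $3\le z_k\le z$. The means of this sum under the two laws differ by at least $je^{-tz}/3$, and both variances are at most $j/4$. For $t\le\tau$, Chebyshev's inequality shows that the distance on trees is at least $1-Ce^{-6(\tau-t)}$. This proves the estimate for $t_{mix}$, and cutoff when $\tau\to\infty$.

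Finally, $z_{n-2}\le z_{n-1}+1=3$, so (9) shows that the distance is at least $e^{-3t}/3$ for all $t$. As in Theorem 1, this rules out cutoff when $\tau$ is bounded along a subsequence. $\square$

*Proof of Theorem 4.* A step with chosen label $a$ is the dual counterpart of a kernel $M_i$. These kernels commute by Lemma 3. Given the sequence of chosen labels, we may therefore apply them in decreasing order. If all $K$ labels have been chosen, each in turn takes a uniform slot among those open to it, and the tree is exactly stationary. For $r\ge K(\log n+s)$, the distance after $r$ steps is thus at most
$$Ke^{-r/K}\le2e^{-s}.$$

For the lower bound, start from a caterpillar, in which node $k$ lies in $\mathbf p_{k+1}$ for every $k$. The lineage of node $k$ ends at the next coalescence, so node $k$ stays in place until it is itself chosen in step 1.

Take $r=\lfloor K(\log n-s)\rfloor$ with $s$ fixed. The number of nodes $k\le n/2$ never chosen has mean tending to $e^s/2$. Its variance is at most its mean, because the indicators are negatively correlated.

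Under $\pi$, the expected number of $k\le n/2$ with node $k$ in $\mathbf p_{k+1}$ is $\sum_{k\le n/2}2/(n-k)\le2$. Chebyshev's and Markov's inequalities at the level $e^s/4$ show that the distance is at least $1-16e^{-s}-o(1)$. $\square$

## 7 Discussion

Theorem 1 computes the mixing time from the height sequence alone. For a genealogy, this sequence is the number of lineages through time. Genealogies with multiple mergers or recombination also give Ferrers boards, once the sequence of events is fixed and the lineages at each event are ordered. The theorem applies to these ordered spaces as it stands.

Several questions remain. Our bound on the cutoff window is $O(\gamma^{-1}\log(\gamma t_*))$, and we do not know whether $O(\gamma^{-1})$ always suffices. We have not identified the possible limit profiles. The commutation in Lemma 3 requires that slot $i$ swap with all later slots at the same rate, so the sweep does not apply directly to the adjacent-swap chain. It also requires one-sided restrictions and a uniform target. Two-sided restrictions, and posterior distributions given sequence data, would need further ideas.
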